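\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Dint}{D^{\mathrm{int}}}
\newcommand{\Dout}{D^{\mathrm{out}}}
\newcommand{\Dcl}{D^{\mathrm{cl}}}
\begin{document}
\title{Treating Interference as Noise Near Regular Product Channels: A Short Proof of Sum-Capacity Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Qu, Fan, Chen, Wang, and Dong on finite-alphabet $K$-user interference channels. It states that treating interference as noise (TIN) achieves the sum capacity when the receiver marginals lie within an explicit distance of an interference-free channel whose links are strictly positive and have full row rank. The original argument first derives a general genie-aided outer bound and then shows that a TIN-optimal input maximizes it. We give a short proof that needs neither stage and recovers the whole theorem, with the same constants. The block mutual information of a code is expanded around a TIN-optimal input. Interference contributes one positive relative entropy per receiver, and a chain-rule inequality cancels this term against the output relative entropies of the other receivers. For $K\ge3$, the proof also works under a weaker form of one hypothesis.
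\end{abstract}
\begin{IEEEkeywords}
Interference channel, treating interference as noise, sum capacity, relative entropy, tensorization.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{he} simplest way to operate an interference channel is to give each user an independent random codebook and let each receiver regard the other users as part of the noise. This strategy, called treating interference as noise (TIN), is the Han--Kobayashi (HK) scheme \cite{HK} without common messages. It is natural to expect that nothing more is needed when the interference is weak. Proving this requires a converse that is exact for codes with arbitrary dependence across time.

For Gaussian channels, such converses were found by Shang, Kramer, and Chen \cite{SKC}, Motahari and Khandani \cite{MK}, and Annapureddy and Veeravalli \cite{AV}. They supply the receivers with side information that makes the sum capacity computable without increasing it. Tan and Jafar \cite{TJ} recently enlarged the two-user regime by bounding the mutual informations of the original channel directly. They pair the disturbance entropy at one receiver with the output entropy at the other.

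For finite alphabets, Liu, Nair, and Xia \cite{LNX} identified a class of channels on which the HK sum rate reduces to the TIN sum rate. The closest work to ours is that of Qu, Fan, Chen, Wang, and Dong \cite{QFCWD}. They prove that TIN achieves the sum capacity in an explicit neighborhood of every product of strictly positive, full-row-rank links. Their proof has two stages. The first extends a two-user genie-aided bound of Farsani to $K$ users by means of the less-noisy order and several total-correlation inequalities \cite[Lemma~1]{QFCWD}. This leaves a new single-letter objective to be maximized. The second stage shows that this objective is tangent to the TIN objective at a TIN maximizer, and then controls its Taylor remainder over all product inputs \cite[Lemma~2]{QFCWD}.

In this paper, we prove the theorem of \cite{QFCWD} without passing through a single-letter outer bound. The two stages above deal separately with the two ways in which a code can differ from the optimal i.i.d.\ input: it can have memory, and it can have the wrong marginals. Relative entropy from the corresponding memoryless output law measures both at once. We therefore expand the mutual information of the whole block around a TIN maximizer. A single comparison of relative entropies, which tensorizes by a four-line calculation, then replaces the total-correlation converse, the tangency computation, and the remainder analysis of the genie-aided objective. The resulting inequality gives the converse, and its one-letter case gives the uniqueness statement of the theorem.

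Several ingredients are borrowed. The splitting of each receiver marginal into an interference-free part and a residual part is taken from the erasure genie of \cite{QFCWD}, and we also reveal to the receiver which part was used. The norm estimates and the second-derivative bound that produce the constants are from \cite{QFCWD} as well, and we prove them again here. Expanding mutual information around a reference law is the classical duality device (see, e.g., \cite{LM}), which \cite{QFCWD} uses at the single-letter level. The tensorization step adapts a standard argument for less-noisy channels and strong data-processing constants \cite{KM,PW,AGKN}. Our contribution is the block-level argument that combines these ingredients. Apart from basic properties of information measures, it relies only on Pinsker's inequality, Fano's inequality, and the point-to-point random-coding theorem \cite{CK}.

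Section~\ref{sec:model} sets up the problem and states the theorem. Section~\ref{sec:proof} contains the proof, apart from the tensorization step, which is in the appendix. Section~\ref{sec:conclusion} gives closing remarks.

\emph{Notation:} We use natural logarithms for all information measures and rates. Let $[K]=\{1,\ldots,K\}$ and $[z]_+=\max\{z,0\}$. A subscript $-i$ refers to all users except user $i$. Distributions are row vectors and channels are row-stochastic matrices, so $PA$ is the output law of the channel $A$ under the input law $P$. We identify a tuple $p=(p_1,\ldots,p_K)$ with the product law $\bigotimes_jp_j$, and similarly for $p_{-i}$. Relative entropy is written $\KL$.

\section{Problem Definition and Main Results}\label{sec:model}
\subsection{Channel Model and TIN Sum Rate}
Let $W$ be a memoryless interference channel with $K\ge2$ users, finite input alphabets $\X_i$, and finite output alphabets $\Y_i$. Its marginal at receiver $i$ is $W_i(y\mid x)$, where $x=(x_1,\ldots,x_K)$. In a code of length $N$, the users hold independent messages, uniform on sets of sizes $M_{1,N},\ldots,M_{K,N}$. Transmitter $i$ maps its message to $X_i^N$, and receiver $i$ estimates that message from $Y_i^N$ with average error probability $P_{e,i}^{(N)}$. Rates $(R_i)$ are achievable if some sequence of codes has $\liminf_NN^{-1}\ln M_{i,N}\ge R_i$ and $P_{e,i}^{(N)}\to0$ for all $i$. The sum capacity $\Csum(W)$ is the supremum of $\sum_iR_i$ over achievable rates.

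Let $\mathcal D$ be the set of product input laws. For $p\in\mathcal D$, the TIN sum rate is
\begin{equation}\label{eq:F}
 F_W(p)=\sum_{i=1}^KI_p(X_i;Y_i).
\end{equation}
By compactness, $F^*=\max_{p\in\mathcal D}F_W(p)$ exists. If the codebooks are drawn independently, with i.i.d.\ entries of law $p_j$ for user $j$, then user $i$ faces the memoryless channel
\begin{equation}\label{eq:A}
 A_i^p(y\mid x_i)=\sum_{x_{-i}}p_{-i}(x_{-i})W_i(y\mid x).
\end{equation}
By the random-coding theorem, the expected sum of the $K$ error probabilities vanishes when every positive $R_i$ is below $I_p(X_i;Y_i)$. Hence
\begin{equation}\label{eq:ach}
 \Csum(W)\ge F^*.
\end{equation}

\subsection{Regular Product Channels}
\begin{definition}[Regular product channel \cite{QFCWD}]
A channel $V(y_1,\ldots,y_K\mid x)=\prod_iV_i(y_i\mid x_i)$ is \emph{regular} if every matrix $V_i$ has strictly positive entries and rank $n_i=|\X_i|\ge2$.
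\end{definition}
For such a channel, put
\begin{align}
 &\alpha=\min_{i,x_i,y}V_i(y\mid x_i),\qquad
  \sigma_i=\min_{\|v\|_2=1}\|vV_i\|_2,\\
 &q=K-1,\qquad N_i=\prod_{j\ne i}n_j.
\end{align}
Regularity makes $\alpha$ and all $\sigma_i$ positive. Let $M$ be the $K\times K$ matrix with zero diagonal and $M_{ij}=\sqrt{n_in_j}$ for $i\ne j$. For $W$ on the same alphabets as $V$, the size of the perturbation is
\begin{equation}
 d(W,V)=\max_{i,x}\tfrac12\|W_i(\cdot\mid x)-V_i(\cdot\mid x_i)\|_1.
\end{equation}

\subsection{A Tensorization Inequality}
The next lemma lifts a comparison of two channels from one letter to a block. It is proved in Appendix~\ref{app:tensor}.

\begin{lemma}[Tensorization at fixed references]\label{lem:tensor}
Let $0\le\eta\le1$. For $t\in[N]$, let $L_t$ and $E_t$ be finite channels with a common input alphabet $\mathcal A_t$, and let $\mu_t$ and $\pi_t$ be strictly positive laws on their output alphabets. Suppose that
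\begin{equation}\label{eq:tensor-hyp}
 \KL(PL_t\|\mu_t)\le\eta\,\KL(PE_t\|\pi_t)
\end{equation}
for every $t$ and every law $P$ on $\mathcal A_t$. Then every law $P$ on $\prod_t\mathcal A_t$ satisfies
\begin{equation}\label{eq:tensor}
 \KL(PL\|\mu)\le\eta\,\KL(PE\|\pi),
\end{equation}
where $L,E,\mu,\pi$ are the tensor products over $t$ of $L_t,E_t,\mu_t,\pi_t$.
\end{lemma}

For $\eta=1$, this is a fixed-reference form of the tensorization of the less-noisy order \cite[Prop.~16]{PW}. When each $E_t$ is the identity and $\mu_t=\pi_tL_t$, it is the tensorization of the strong data-processing constant \cite{AGKN,LCV}.

\subsection{Explicit Sum-Capacity Guarantee}
We keep the constants of \cite{QFCWD}. Given $\eps\ge0$ and $\tau\in(0,1)$, let
\begin{align}
 &a=\alpha-\eps,\qquad b=\alpha-\frac{1+\tau}{1-\tau}\eps,\\
 &s_i=\sigma_i-\sqrt{2n_i}\,\eps,\qquad S_i=\prod_{j\ne i}s_j.
\end{align}
If $b$ and all $s_i$ are positive, let
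\begin{align}
 &u_i=\frac{N_i\eps^2}{(1-\tau)b\tau^qS_i^2},\label{eq:u}\\
 &\ell_j=\sum_{i\ne j}u_i,\qquad c_j=\tau-\tau^q\ell_j.
\end{align}
For $d\in[0,\infty)^K$, put
\begin{align}
 z_i(d)&=\Big[s_id_i-\frac{\sqrt2\eps}{1-\tau}
          \sum_{j\ne i}\sqrt{n_j}\,d_j\Big]_+,\\
 \Psi_{\eps,\tau}(d)&=\sum_ic_is_i^2d_i^2+(1-\tau)\sum_iz_i(d)^2\nonumber\\
 &\quad-K\eps\ln(1/a)\,d^{\mathsf T}Md.\label{eq:Psi}
\end{align}
Let $\Gamma(\eps,\tau)$ be the minimum of $\Psi_{\eps,\tau}(d)$ over $d\ge0$ with $\|d\|_2=1$. By homogeneity, $\Psi_{\eps,\tau}(d)\ge\Gamma(\eps,\tau)\|d\|_2^2$ for all $d\ge0$.

\begin{theorem}[Local stability of TIN]\label{thm:main}
Let $V$ be a regular product channel with $K\ge2$ users, and let $\eps\ge0$ and $\tau\in(0,1)$ be such that
\begin{align}
 &b>0,\qquad s_i>0\quad(i\in[K]),\label{eq:basic}\\
 &c_j\ge0\quad(j\in[K]),\label{eq:load}\\
 &\Gamma(\eps,\tau)\ge0.\label{eq:tight}
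\end{align}
If $d(W,V)\le\eps$, then
\begin{equation}\label{eq:main}
 \Csum(W)=\max_{p\in\mathcal D}F_W(p).
\end{equation}
If in addition $\Gamma(\eps,\tau)>0$, then $F_W$ has exactly one maximizer in $\mathcal D$.
\end{theorem}

Theorem~1 of \cite{QFCWD} is this statement with $\ell_j\le1$ in place of \eqref{eq:load}. Since \eqref{eq:load} reads $\ell_j\le\tau^{-(K-2)}$, it is the same condition for $K=2$ and a weaker one for $K\ge3$. Theorem~\ref{thm:main} therefore contains the original theorem.

At $\eps=0$, we have $b=\alpha$, $s_i=\sigma_i$, $c_j=\tau$, and $\Gamma=\min_i\sigma_i^2$, all of which are positive. By continuity, the hypotheses hold for every fixed $\tau$ and all sufficiently small $\eps>0$.

\section{Proof of the Main Result}\label{sec:proof}
Assume \eqref{eq:basic}--\eqref{eq:tight} and $d(W,V)\le\eps$, and fix a maximizer $p^*$ of $F_W$. We will show that, for every $N$ and all mutually independent sequences $X_1^N,\ldots,X_K^N$,
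\begin{equation}\label{eq:block}
 \sum_iI(X_i^N;Y_i^N)\le NF^*-\sum_{t=1}^N\Psi_{\eps,\tau}(d^{(t)}).
\end{equation}
Here $p_i^{(t)}$ is the law of $X_{i,t}$ and $d_i^{(t)}=\|p_i^{(t)}-p_i^*\|_2$. We first collect the single-letter estimates that account for the constants. We then prove \eqref{eq:block} and deduce the theorem from it. All comparisons are made with the channels and output laws induced by $p^*$:
\begin{align}
 &B_i=A_i^{p^*},\qquad \nu_i=p_i^*B_i=p^*W_i,\\
 &B_{-i}=\bigotimes_{j\ne i}B_j,\qquad \nu_{-i}=\bigotimes_{j\ne i}\nu_j.
\end{align}
The row $B_i(\cdot\mid x_i)$ is written $B_{i,x_i}$.

\subsection{Norm and Relative-Entropy Estimates}
No entry of a zero-sum vector $v$ exceeds $\|v\|_1/2$ in absolute value, so $\|v\|_2^2\le\|v\|_1^2/2$. Pinsker's inequality $\KL(P\|Q)\ge\|P-Q\|_1^2/2$ then gives
\begin{equation}\label{eq:kl-lower}
 \KL(P\|Q)\ge\|P-Q\|_2^2.
\end{equation}
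If all entries of $P$ and $Q$ are at least $b$, then
\begin{equation}\label{eq:kl-upper}
 \KL(P\|Q)\le\frac{\|P-Q\|_2^2}{2b}.
\end{equation}
This holds because $\KL(P\|Q)$ is the first-order Taylor remainder of $\sum_yP(y)\ln P(y)$ at $Q$, and $(z\ln z)''\le1/b$ for $z\ge b$. Subadditivity of entropy gives
\begin{equation}\label{eq:super}
 \KL\Big(P_{Z_1\cdots Z_m}\Big\|\bigotimes_kQ_k\Big)
 \ge\sum_k\KL(P_{Z_k}\|Q_k),
\end{equation}
with equality if $Z_1,\ldots,Z_m$ are independent.

Each row of $W_i$, and by averaging each row of $B_i$, is within $2\eps$ of the corresponding row of $V_i$ in the $\ell_1$ norm. The difference has zero sum, so it is at most $\eps$ in each entry and at most $\sqrt2\eps$ in the $\ell_2$ norm. Thus the entries of $W_i$, $B_i$, and $\nu_i$ lie in $[a,1]$, where $a\ge b$, and $B_i-V_i$ has Frobenius norm at most $\sqrt{2n_i}\,\eps$. For all real row vectors $v$ and $w$, it follows that
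\begin{equation}\label{eq:singular}
 \|vB_i\|_2\ge s_i\|v\|_2,\qquad
 \|wB_{-i}\|_2\ge S_i\|w\|_2.
\end{equation}
The second bound follows from the first because singular values multiply under tensor products.

\subsection{Channel Splitting and Single-Letter Bounds}
As in \cite{QFCWD}, define $G_i$ by
\begin{equation}\label{eq:split}
 W_i(y\mid x)=\tau B_i(y\mid x_i)+(1-\tau)G_i(y\mid x).
\end{equation}
The rows of $G_i$ sum to one, and the entrywise bounds above give $G_i(y\mid x)\ge V_i(y\mid x_i)-\frac{1+\tau}{1-\tau}\eps\ge b$. So $G_i$ is a channel. Fixing $x_i$ turns it into a channel $G_{i,x_i}$ with input $x_{-i}$, and $p_{-i}^*G_{i,x_i}=B_{i,x_i}$. Put
\begin{equation}\label{eq:eta}
 \eta_i=\tau^{q-1}u_i,\quad\text{so that}\quad
 \sum_{i\ne j}\eta_i=1-\frac{c_j}{\tau}.
\end{equation}
Each $\eta_i$ occurs in one of these sums, so \eqref{eq:load} implies $0\le\eta_i\le1$.

\begin{lemma}[Divergence bounds]\label{lem:div}
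For every $x_i$ and every law $P$ on $\X_{-i}$,
\begin{equation}\label{eq:compare}
 (1-\tau)\KL(PG_{i,x_i}\|B_{i,x_i})
 \le\eta_i\tau\KL(PB_{-i}\|\nu_{-i}).
\end{equation}
For every $p\in\mathcal D$, with $d_j=\|p_j-p_j^*\|_2$,
\begin{equation}\label{eq:outputs}
 \KL(p_iB_i\|\nu_i)\ge s_i^2d_i^2,\quad
 \KL(pG_i\|\nu_i)\ge z_i(d)^2.
\end{equation}
\end{lemma}
\begin{proof}
The vector $w=P-p_{-i}^*$ has zero sum, so it annihilates any term that does not depend on $x_{-i}$. Hence
\begin{equation*}
 PG_{i,x_i}-B_{i,x_i}
 =\sum_{x_{-i}}w(x_{-i})\frac{W_i(\cdot\mid x)-V_i(\cdot\mid x_i)}{1-\tau},
\end{equation*}
and therefore
\begin{equation}\label{eq:leak}
 \|PG_{i,x_i}-B_{i,x_i}\|_2\le\frac{\sqrt2\eps}{1-\tau}\|w\|_1.
\end{equation}
By \eqref{eq:kl-upper} and $\|w\|_1^2\le N_i\|w\|_2^2$, the left side of \eqref{eq:compare} is at most
\begin{equation*}
 \frac{N_i\eps^2}{(1-\tau)b}\|w\|_2^2=\eta_i\tau S_i^2\|w\|_2^2.
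\end{equation*}
By \eqref{eq:kl-lower} and \eqref{eq:singular}, the right side is at least this quantity. The same two inequalities give the first bound in \eqref{eq:outputs}. For the second, write
\begin{align*}
 pG_i-\nu_i&=(p_i-p_i^*)B_i\\
 &\quad+\sum_{x_i}p_i(x_i)\,(p_{-i}G_{i,x_i}-B_{i,x_i}).
\end{align*}
Changing one factor at a time shows that $\|p_{-i}-p_{-i}^*\|_1\le\sum_{j\ne i}\sqrt{n_j}\,d_j$. Thus \eqref{eq:singular} and \eqref{eq:leak} give $\|pG_i-\nu_i\|_2\ge z_i(d)$, and \eqref{eq:kl-lower} finishes the proof.
\end{proof}

Define the information densities at $p^*$, and the mean of their sum under another input $p$, by
\begin{align}
 \Lambda_i(x_i,y)&=\ln\frac{B_i(y\mid x_i)}{\nu_i(y)},\\
 \Phi(p)&=\sum_{i,x,y}p(x)W_i(y\mid x)\Lambda_i(x_i,y).
\end{align}

\begin{lemma}[Mean information density]\label{lem:Phi}
For every $p\in\mathcal D$, with $d_j=\|p_j-p_j^*\|_2$,
\begin{equation}\label{eq:Phi}
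 \Phi(p)\le F^*+K\eps\ln(1/a)\,d^{\mathsf T}Md.
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta_j=p_j-p_j^*$ and $p^\theta=\bigotimes_j(p_j^*+\theta\delta_j)$ for $\theta\in[0,1]$. The function $\phi(\theta)=\Phi(p^\theta)$ is a polynomial with $\phi(0)=F^*$. For any $r\in\mathcal D$,
\begin{align*}
 F_W(r)&=\Phi(r)-\sum_i\KL(rW_i\|\nu_i)\\
 &\quad+\sum_{i,x_i}r_i(x_i)\KL\big(A_i^r(\cdot\mid x_i)\|B_{i,x_i}\big).
\end{align*}
Take $r=p^\theta$. The last sum is nonnegative, and the first is $O(\theta^2)$ by \eqref{eq:kl-upper}. Since $F_W(p^\theta)\le F^*$, we get $\phi(\theta)\le\phi(0)+O(\theta^2)$, and so $\phi'(0)\le0$.

Replacing $W_i(y\mid x)$ by $W_i(y\mid x)-V_i(y\mid x_i)$ in $\Phi$ changes $\phi$ by an affine function, because each subtracted term involves only one user's input. Hence $\phi''(\theta)=\sum_xf(x)\,\partial_\theta^2p^\theta(x)$, where
\begin{equation*}
 f(x)=\sum_{i,y}[W_i(y\mid x)-V_i(y\mid x_i)]\Lambda_i(x_i,y).
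\end{equation*}
As $|\Lambda_i|\le\ln(1/a)$, we have $|f|\le2K\eps\ln(1/a)$. By the product rule,
\begin{equation*}
 \|\partial_\theta^2p^\theta\|_1
 \le\sum_j\sum_{k\ne j}\|\delta_j\|_1\|\delta_k\|_1\le d^{\mathsf T}Md.
\end{equation*}
Now \eqref{eq:Phi} follows from $\phi(1)\le\phi(0)+\phi'(0)+\frac12\max_{[0,1]}\phi''$.
\end{proof}

\subsection{The Block Inequality}
\subsubsection{Expansion around the maximizer}
Let $X_1^N,\ldots,X_K^N$ be mutually independent. Independently of them, form a set $\T\subseteq[N]$ of \emph{clean} times by including each $t$ independently with probability $\tau$. Given $\T$ and the inputs, draw all outputs $Y_{i,t}$ independently, through $B_i$ if $t\in\T$ and through $G_i$ otherwise. By \eqref{eq:split}, each pair $(X_i^N,Y_i^N)$ has the same law as under $W$. Write $Y_{i,\T}=(Y_{i,t})_{t\in\T}$ and set
\begin{align}
 \Dint_i&=\E\,\KL\Big(P_{Y_i^N\mid X_i^N,\T}\Big\|\bigotimes_tB_{i,X_{i,t}}\Big),\\
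 \Dout_i&=\E\,\KL\big(P_{Y_i^N\mid\T}\big\|\nu_i^{\otimes N}\big),\\
 \Dcl_i&=\E\,\KL\big(P_{Y_{i,\T}\mid\T}\big\|\nu_i^{\otimes|\T|}\big).
\end{align}
The expectations are over the conditioning variables, and an empty block has zero divergence.

Since $\T$ is independent of $X_i^N$,
\begin{align*}
 I(X_i^N;Y_i^N)&\le I(X_i^N;Y_i^N\mid\T)\\
 &=\E\ln\frac{P(Y_i^N\mid X_i^N,\T)}{P(Y_i^N\mid\T)}\\
 &=\sum_t\E\,\Lambda_i(X_{i,t},Y_{i,t})+\Dint_i-\Dout_i.
\end{align*}
The last step factors $\prod_tB_i(Y_{i,t}\mid X_{i,t})$ out of the numerator and $\prod_t\nu_i(Y_{i,t})$ out of the denominator. The inputs at time $t$ have the product law $p^{(t)}$, so summing over $i$ gives
\begin{equation}\label{eq:expansion}
 \sum_iI(X_i^N;Y_i^N)\le\sum_t\Phi(p^{(t)})+\sum_i(\Dint_i-\Dout_i).
\end{equation}

\subsubsection{The output terms}
For each value of $\T$, apply \eqref{eq:super} to the block $Y_{i,\T}$ together with the single outputs outside $\T$. Apply it again to the single outputs inside $\T$. Averaging over $\T$ gives
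\begin{align}
 \Dout_i&\ge\Dcl_i+(1-\tau)\sum_t\KL(p^{(t)}G_i\|\nu_i),\label{eq:out}\\
 \Dcl_i&\ge\tau\sum_t\KL(p_i^{(t)}B_i\|\nu_i).\label{eq:clean}
\end{align}

\subsubsection{The interference terms}
We claim that
\begin{equation}\label{eq:int}
 \Dint_i\le\eta_i\sum_{j\ne i}\Dcl_j.
\end{equation}
Fix a value $x_i^N$ of $X_i^N$, and define two channels with input alphabet $\X_{-i}$. The channel $L_t$ acts as $G_{i,x_{i,t}}$ with probability $1-\tau$, and the channel $E_t$ acts as $B_{-i}$ with probability $\tau$. With the remaining probability, each outputs an erasure symbol. For $\mu_t=p_{-i}^*L_t$, $\pi_t=p_{-i}^*E_t$, and $\eta=\eta_i$, condition \eqref{eq:tensor-hyp} is exactly \eqref{eq:compare}. So \eqref{eq:tensor} holds for the law $P$ of $X_{-i}^N$. By independence, $P$ is also the conditional law of $X_{-i}^N$ given $X_i^N=x_i^N$.

The erasure pattern is visible at the output, and its law does not depend on the input. Each divergence in \eqref{eq:tensor} is therefore the average, over the pattern, of the divergence of the unerased outputs.

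On the left, the unerased times are distributed as $[N]\setminus\T$. Given these times, the outputs have the law of $(Y_{i,t})_{t\notin\T}$ given $(x_i^N,\T)$, and their reference is $\bigotimes_{t\notin\T}B_{i,x_{i,t}}$. Appending $Y_{i,\T}$ does not change the divergence, because this block is conditionally independent of the other outputs and has exactly the law $\bigotimes_{t\in\T}B_{i,x_{i,t}}$. Averaged over $x_i^N$, the left side is thus $\Dint_i$.

On the right, the unerased times are distributed as $\T$. Given these times, the outputs have the law of $(Y_{j,\T})_{j\ne i}$, and their reference is $\nu_{-i}^{\otimes|\T|}$. These $K-1$ blocks are independent given $\T$, since block $j$ is generated from $X_j^N$ alone. By the equality case of \eqref{eq:super}, the divergence on the right is $\sum_{j\ne i}\Dcl_j$. This proves \eqref{eq:int}.

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
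Sum \eqref{eq:int} over $i$ and use \eqref{eq:eta}. Since $c_j\ge0$, we may then apply \eqref{eq:clean}:
\begin{align*}
 \sum_i(\Dint_i-\Dcl_i)&\le-\sum_j\frac{c_j}{\tau}\Dcl_j\\
 &\le-\sum_{t,j}c_j\KL(p_j^{(t)}B_j\|\nu_j).
\end{align*}
Together with \eqref{eq:expansion} and \eqref{eq:out}, this yields
\begin{align*}
 &\sum_iI(X_i^N;Y_i^N)\\
 &\quad\le\sum_t\Big[\Phi(p^{(t)})-\sum_ic_i\KL(p_i^{(t)}B_i\|\nu_i)\\
 &\qquad\qquad\quad-(1-\tau)\sum_i\KL(p^{(t)}G_i\|\nu_i)\Big].
\end{align*}
By \eqref{eq:outputs} and \eqref{eq:Phi}, the bracket is at most $F^*-\Psi_{\eps,\tau}(d^{(t)})$. This proves \eqref{eq:block}.

The transmitted codewords of any code are mutually independent, and $\Psi_{\eps,\tau}\ge0$ by \eqref{eq:tight}. Fano's inequality and \eqref{eq:block} therefore give
\begin{equation*}
 \sum_i(1-P_{e,i}^{(N)})\ln M_{i,N}\le NF^*+K\ln2.
\end{equation*}
Dividing by $N$ and letting $N\to\infty$ shows that $\Csum(W)\le F^*$. With \eqref{eq:ach}, this proves \eqref{eq:main}. Finally, the case $N=1$ of \eqref{eq:block} implies
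\begin{equation*}
 F_W(p)\le F^*-\Gamma(\eps,\tau)\sum_i\|p_i-p_i^*\|_2^2,
 \qquad p\in\mathcal D.
\end{equation*}
So $p^*$ is the only maximizer when $\Gamma(\eps,\tau)>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Near a regular product channel, the optimality of TIN follows from the single block inequality \eqref{eq:block}. Its key step, \eqref{eq:int}, has a direct interpretation. A code can make the interference at one receiver more predictable only by moving the clean outputs of the other users away from their i.i.d.\ reference laws. Under the hypotheses of Theorem~\ref{thm:main}, the rate lost in this way covers the rate gained, whether the deviation comes from memory or from the marginals.

The weaker condition \eqref{eq:load} comes from using one set of clean times for all users. The clean outputs of the $K-1$ interferers are then available together with probability $\tau$, whereas the independent erasures of \cite{QFCWD} give $\tau^{K-1}$. The conditions remain only sufficient, and we make no claim about the largest neighborhood on which TIN is optimal.

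\appendices
\section{Proof of Lemma \ref{lem:tensor}}\label{app:tensor}
The conclusion has the same form as the hypothesis, so by induction it suffices to treat $N=2$. Draw $(A_1,A_2)\sim P$. Pass $A_t$ through $L_t$ to get $Y_t$ and through $E_t$ to get $Z_t$, with the four outputs independent given the inputs. Write $\Delta(\cdot)$ for the divergence of the law of the listed outputs from the product of their references, which are $\mu_t$ for $Y_t$ and $\pi_t$ for $Z_t$. Write $\Delta(\cdot\mid U)$ for the average divergence of the conditional law given $U$. Then
\begin{equation}\label{eq:cond}
 \Delta(\cdot\mid U)=\Delta(\cdot)+I(\cdot\,;U).
\end{equation}
If $U$ is an output of the letter other than $t$, then $U-A_t-(Y_t,Z_t)$ is a Markov chain. Applying \eqref{eq:tensor-hyp} to each law $P_{A_t\mid U=u}$ and averaging gives $\Delta(Y_t\mid U)\le\eta\Delta(Z_t\mid U)$. By the chain rule,
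\begin{align*}
 \Delta(Y_1,Y_2)&=\Delta(Y_1)+\Delta(Y_2\mid Y_1)\\
 &\le\Delta(Y_1)+\eta\Delta(Z_2\mid Y_1)\\
 &\le\Delta(Y_1\mid Z_2)+\eta\Delta(Z_2)\\
 &\le\eta\Delta(Z_1\mid Z_2)+\eta\Delta(Z_2)=\eta\Delta(Z_1,Z_2).
\end{align*}
The middle inequality holds because, by \eqref{eq:cond}, its right side exceeds its left side by $(1-\eta)I(Y_1;Z_2)\ge0$. This is \eqref{eq:tensor}.\qed

\end{document}
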